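# Parallel Markov Chain Score Ascent: Optimal Rates of Inclusive KL Minimization with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov chain score ascent (MCSA) minimizes the inclusive Kullback–Leibler (KL) divergence using Markov chains whose proposal is the current variational approximation. Its existing analysis assumes bounded importance weights and bounded scores, and both assumptions fail when a mean-field Gaussian is fitted to a correlated Gaussian. We prove convergence rates for parallel MCSA (pMCSA) without either assumption, accounting for the feedback between the iterates and the chains. For strongly convex objectives and light-tailed scores, one moment of order $a\in(0,1]$ of the weight under the posterior, at the optimum only, gives an excess KL of $\widetilde O(n^{-2a/(1+a)})$ after $n$ density evaluations. No algorithm has a better worst-case exponent, and the earlier single-chain methods cannot beat $n^{-a}$ with the usual stepsizes. With bounded scores and weights bounded by $w^*$, we obtain the optimal rate $w^*/n$ without logarithms.

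## 1 Introduction

In Bayesian inference, the posterior $\pi$ is usually known only up to a constant. Variational inference replaces it with a member $q_\lambda$ of a tractable family. When the approximation should cover the mass of $\pi$, a natural objective is the inclusive KL divergence

$$F(\lambda)=\int\pi(z)\log\frac{\pi(z)}{q_\lambda(z)}\,dz .$$

Its gradient is an expectation under $\pi$. Markovian score climbing (MSC, Naesseth et al., 2020) and joint stochastic approximation (JSA, Ou and Song, 2020) estimate it with a single Markov chain. Kim et al. (2022) unified these methods as MCSA and introduced pMCSA, which advances $N$ chains by one step per iteration. Their main theorem bounds its mixing rate and gives a gradient variance of order $1/N$.

That theorem leaves three questions open. First, it requires bounded weights and scores, although pMCSA is run without them. Second, its mixing and bias estimates hold $\lambda$ fixed, whereas the actual chains interact through $\lambda$. Third, comparing upper bounds does not show that parallel chains are better than one chain.

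In this paper we answer all three. The main new tool is an occupation inequality (Lemma 2). It shows that slow adaptation cannot trap many more chains in a region of large weights than the posterior mass of that region warrants. It needs no mixing time.

**Contribution Summary**

- ❶ We bound the gradient error of pMCSA along its adaptive trajectory, with unbounded weights and scores (**Theorem 1**).
- ❷ We derive strongly convex (**Theorem 2**) and nonconvex (**Theorem 3**) rates. In the former case, the exponent depends only on the weight at the optimum (**Corollary 1**).
- ❸ We show that the strongly convex rate is minimax optimal, up to logarithms, for every tail profile of the weights (**Theorem 4**).
- ❹ We show that MSC, its Rao-Blackwellized version MSC-RB, and JSA are polynomially slower under heavy-tailed weights (**Theorem 5**).

## 2 Background

### 2.1 Inclusive KL Minimization with Parallel Chains

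**Notation.** The densities $\pi$ and $q_\lambda$ are positive on $\mathcal Z$, and $\Lambda\subseteq\mathbb R^d$ is closed and convex. We write $\pi(f)=\int f\,d\pi$ and $x\wedge y=\min(x,y)$. The letter $C$ denotes absolute constants that may change between occurrences.

The score is $s(\lambda;z)=\nabla_\lambda\log q_\lambda(z)$. The proposal is $\tilde q_\lambda=\alpha q_\lambda+(1-\alpha)\nu$ for a fixed density $\nu$ and $\alpha\in(0,1]$, so a defensive component is optional. The weights are

$$w_\lambda=\pi/\tilde q_\lambda,\qquad \bar w=\sup_{\lambda\in\Lambda}w_\lambda,\qquad w^*=\sup_z\bar w(z)\in[1,\infty].$$

**Algorithm Description.** The independent Metropolis–Hastings (IMH) kernel $K_\lambda(z,\cdot)$ draws $y\sim\tilde q_\lambda$ and accepts it with probability $1\wedge(w_\lambda(y)/w_\lambda(z))$. Given $\lambda_0\in\Lambda$ and independent $z_0^{(i)}\sim\tilde q_{\lambda_0}$, pMCSA performs, for $t=1,\dots,T$,

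$$z_t^{(i)}\sim K_{\lambda_{t-1}}(z_{t-1}^{(i)},\cdot),\qquad g_t=-\frac1N\sum_{i=1}^Ns(\lambda_{t-1};z_t^{(i)}),\qquad \lambda_t=\mathrm{proj}_\Lambda(\lambda_{t-1}-\gamma_tg_t).$$

The $N$ transitions are independent given the past $\mathcal F_{t-1}$. For $\Lambda=\mathbb R^d$ this is Algorithm 1 of Kim et al. (2022). The budget is $n=NT$.

### 2.2 Existing Guarantees

If $w^*<\infty$ and $\|s\|\le L$, Theorem 4 of Kim et al. (2022) gives the mixing rate $1-1/w^*$ and the variance term $L^2(2-1/w^*)/N$. These are intended as inputs to general results on gradient descent with Markovian noise. Table 1 compares such results, including recent ones, with ours. When the weight is essentially unbounded, IMH is not geometrically ergodic (Mengersen and Tweedie, 1996), and the first two rows do not apply.

**Table 1: Rates for strongly convex objectives.** Here $G$ is a gradient bound and $t_{\rm mix}$ a mixing time.

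| Reference | Kernel depends on $\lambda$ | Condition on the chain | Rate |
|---|---|---|---|
| Doan et al. (2020), used by Kim et al. | no | geometric mixing | $O(G^2\log T/T)$ |
| Kar et al. (2026); Sarkar et al. (2026) | no | uniform geometric mixing | $\widetilde O(t_{\rm mix}/T)$ |
| Theorem 2(c) | yes | $w^*<\infty$ | $O(w^*/(NT)+(w^*/T)^2)$ |
| Corollary 1(iii) | yes | $\pi(w_\lambda^a)<\infty$ at the optimum | $\widetilde O(n^{-2a/(1+a)})$ |

## 3 Score Ascent with Unbounded Weights

### 3.1 Technical Assumptions

**Assumption 1 (Score envelope).** $F(\lambda_0)<\infty$, and there is a function $\ell$ with $\pi(\ell^2)<\infty$ such that, for all $z$ and all $\lambda,\lambda'\in\Lambda$,

$$\|s(\lambda;z)\|\le\ell(z),\qquad\|s(\lambda;z)-s(\lambda';z)\|\le\ell(z)^2\|\lambda-\lambda'\|.$$

**Assumption 2 (Curvature).** $F$ has a minimizer $\lambda_{\rm opt}$, the ball of radius $R>0$ around it lies in $\Lambda$, and for some $\mu>0$,

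$$\langle\nabla F(\lambda),\lambda-\lambda_{\rm opt}\rangle\ge\mu\|\lambda-\lambda_{\rm opt}\|^2\qquad(\lambda\in\Lambda).$$

We write $w_{\rm opt}=w_{\lambda_{\rm opt}}$. The last inequality holds for minimal exponential families on compact convex subsets of the interior of the natural parameter space, since $\nabla^2F$ is the Fisher information. Theorems 1 and 3 do not use Assumption 2.

**Score Level.** Fix any $L>0$ with $L^2\ge\pi(\ell^2)$ and

$$\zeta:=\pi(\ell>L)+N(T+1)\sup_\lambda\tilde q_\lambda(\ell>L)\le\tfrac14 .$$

If $\ell\le L$, then $\zeta=0$. The algorithm itself does not truncate scores.

**Weight Profile.** For a weight function $W$, put

$$\Psi_W(\epsilon)=\pi(1\wedge\epsilon W).$$

This is a rescaling of the integrated coverage of Block and Shetty (2026). It is nondecreasing, $\Psi_W(\epsilon)/\epsilon$ is nonincreasing, and $\Psi_W(\epsilon)\le\epsilon^a\pi(W^a)$ for $a\in(0,1]$.

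Let $m$ be the smallest number such that $\pi(w_\lambda>m/2)\le1/4$ for all $\lambda$. This quantile is finite whenever $\Lambda$ is bounded or $\alpha<1$. For $\epsilon>0$,

$$m\ge1,\qquad 1\wedge m\epsilon\le8\Psi_{\bar w}(\epsilon),\qquad\Psi_{w_\lambda}(\epsilon)\ge\epsilon/(1+\epsilon).\tag{1}$$

These follow respectively from $\pi(w_\lambda\le\frac12)\le\frac12$, the minimality of $m$, and Jensen's inequality applied to $\epsilon/(\epsilon+1/w_\lambda)$.

**Stepsizes.** Set $\epsilon_t=L^2\gamma_t$ and $\gamma_{T+1}=\gamma_T$. We require

$$m\epsilon_1\le\tfrac12,\qquad0\le\gamma_{t+1}^{-1}-\gamma_t^{-1}\le L^2.\tag{2}$$

With $\Gamma=\sum_{t\le T}\gamma_t$, our bounds are expressed through

$$B=1+\log(1+T)+L^2\Gamma,\qquad\mathcal E_W(\epsilon)=\frac{B\Psi_W(\epsilon)}N+\big(B\Psi_W(\epsilon)+m\epsilon\big)^2 .$$

### 3.2 Gradient Error under Adaptation

**Theorem 1.** *Let Assumption 1 and (2) hold. There is a process that coincides with pMCSA up to time $T$ with probability at least $1-\zeta$, uses the same parameter update, and satisfies*

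$$\gamma_tg_t=\gamma_t\big(\nabla F(\lambda_{t-1})+\xi_t+b_t\big)+H_{t-1}-H_t .$$

*All terms are adapted, $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$, and for some adapted $S_t\in[\epsilon_{t+1}/8,\,2]$,*

$$\gamma_t\,\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le\frac{CS_{t-1}}N,\qquad\|b_t\|\le CL(S_t+\sqrt\zeta),\qquad\|H_t\|\le\frac{CS_t}L,\tag{3}$$

$$\mathbb E\big[S_t/N+S_t^2\big]\le C\,\mathcal E_{\bar w}(\epsilon_{t+1}).\tag{4}$$

*Moreover, $S_t\le3w^*\epsilon_{t+1}$. Everything except (4) remains true if $m\epsilon_1\le\frac12$ is relaxed to $\epsilon_1\le\frac12$.*

*Proof.* See Appendix A.2.

**Discussion.** Take a constant stepsize and sum the decomposition over a window of at least $1/\epsilon_1$ iterations. The average gradient error over the window then has mean square at most $CL^2(\mathcal E_{\bar w}(\epsilon_1)+\zeta)$. This bound includes the autocorrelation and the bias caused by adaptation, neither of which a one-step variance bound controls.

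### 3.3 Non-Asymptotic Convergence

**Theorem 2.** *There are absolute constants $C_0,c>0$ for which the following holds. Let Assumptions 1 and 2 hold, let $L\ge C_0/R$, and put $\kappa=L^2/\mu$. In (a) and (b), assume (2) and $\gamma_{t+1}^{-1}-\gamma_t^{-1}\le\mu/8$.*

*(a) With no further condition on the weights,*

$$\mathbb E\|\lambda_T-\lambda_{\rm opt}\|^2\le\frac{CL^2}{\mu^2}\Big[\mathcal E_{\bar w}(\epsilon_T)+e^{-\mu\Gamma/2}+\zeta\Big].$$

*(b) If $B\Psi_{\bar w}(\epsilon_1)\le c/\kappa$, then*

$$\mathbb E\|\lambda_T-\lambda_{\rm opt}\|^2\le\frac{CL^2}{\mu^2}\Big[\mathcal E_{w_{\rm opt}}(\epsilon_T)+e^{-\mu\Gamma/2}+\zeta+e^{-cN/\kappa}\Big].$$

*(c) If $\ell\le L$, $w^*<\infty$ and $\gamma_t=8/(\mu(t+16\kappa))$, then*

$$\mathbb E\|\lambda_T-\lambda_{\rm opt}\|^2\le\frac{CL^2}{\mu^2}\Big[\frac{w^*}{NT}+\Big(\frac{\kappa w^*}T\Big)^2\Big].$$

*Proof.* See Appendix A.3.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that, for some $c_0,\beta>0$, the tails $\pi(\ell>x)$ and $\tilde q_\lambda(\ell>x)$ are at most $c_0e^{-x^\beta}$ for all $x\ge0$ and $\lambda\in\Lambda$. Let $n=NT\ge3$ and $\gamma_t=4\log n/(\mu T)$. Write $\mathrm{Err}=\mathbb EF(\lambda_T)-F(\lambda_{\rm opt})$. There is a factor $\mathsf L_n=C'(\log n)^{C'}$, with $C'$ depending only on $(\mu,R,c_0,\beta)$, such that:*

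*(i) For all $N$ and $T$,*

$$\mathrm{Err}\le\mathsf L_n\big[\Psi_{\bar w}(1/T)/N+\Psi_{\bar w}(1/T)^2\big].$$

*(ii) If $N\ge\mathsf L_n$ and $\Psi_{\bar w}(1/T)\le1/\mathsf L_n$, then*

$$\mathrm{Err}\le\mathsf L_n\big[\Psi_{w_{\rm opt}}(1/T)/N+\Psi_{w_{\rm opt}}(1/T)^2+m^2/T^2\big].$$

*(iii) If $\pi(w_{\rm opt}^a)<\infty$ for some $a\in(0,1]$ and $N\asymp n^{a/(1+a)}$, then $\mathrm{Err}=O(\mathsf L_n\,n^{-2a/(1+a)})$ as $n\to\infty$.*

*Proof.* See Appendix A.3.

**Discussion.** The stepsize in Corollary 1 does not depend on the weights. If $\chi^2(\pi\,\|\,\tilde q_{\lambda_{\rm opt}})$ is finite, the first term in the bracket of (ii) is at most $(1+\chi^2)/(NT)$ and the others are $O(T^{-2})$. Adaptation therefore replaces $w^*$, a supremum over states and parameters, by an average at the best parameter.

**Theorem 3.** *Let Assumption 1 hold, let $\Lambda=\mathbb R^d$, and use a constant stepsize $\epsilon/L^2$ satisfying (2). With $F_0=1+F(\lambda_0)$,*

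$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\lambda_t)\|^2\le CL^2\Big[\frac{F_0}{\epsilon T}+\mathcal E_{\bar w}(\epsilon)+\zeta\Big].$$

*If $\ell\le L$ and $w^*<\infty$, a suitable $\epsilon\le\frac12$, not subject to (2), gives the bound $CL^2\big[\sqrt{F_0w^*/(NT)}+(F_0w^*/T)^{2/3}\big]$.*

*Proof.* See Appendix A.4.

## 4 Optimality of Parallel Chains

The lower bounds already hold in a one-parameter family. Let $\mathcal Z=\Lambda=[-1,1]$, $\alpha=1$, and

$$q_\lambda(z)=e^{\lambda\,\mathrm{sgn}z}/(2\cosh\lambda)\in[\tfrac19,1].$$

Then $F'(\lambda)=\tanh\lambda-\pi(\mathrm{sgn})$. We consider targets with finite $F$ and $|\pi(\mathrm{sgn})|\le\frac12$. They satisfy Assumptions 1 and 2 with $\ell=2$ and $\mu=R=0.4$. Their excess KL is within constant factors of $(\lambda-\lambda_{\rm opt})^2$.

A *profile* is a nondecreasing $\psi:(0,1]\to(0,1]$ with $\psi(1)=1$ and $\psi(x)/x$ nonincreasing. Let $\mathcal P(\psi)$ consist of the targets above with $\Psi_{\bar w}\le9\psi$ on $(0,1]$. Let $x_n$ solve $x_n\psi(x_n)=1/n$, and set $p_n=\psi(x_n)$.

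### 4.1 Arbitrary Algorithms

**Theorem 4.** *Consider any randomized algorithm that evaluates an unknown positive multiple of $\pi$ at $n$ adaptively chosen points and returns $\hat\lambda$. Its worst-case risk $\mathbb E(\hat\lambda-\lambda_{\rm opt})^2$ is*

*(a) at least $p_n^2/96$ over $\mathcal P(\psi)$;*

*(b) at least $C^{-1}(1\wedge W/n)$ over targets with $w^*\le W$, for every number $W\ge9$.*

*Proof.* See Appendix A.5.

**Discussion.** Take $T=\lfloor1/x_n\rfloor$ and $N=\lfloor1/p_n\rfloor$. Then pMCSA uses at most $2n$ evaluations, and Corollary 1(i) gives an error $\widetilde O(p_n^2)$ uniformly over $\mathcal P(\psi)$. Since $p_{2n}\ge p_n/2$, *pMCSA is minimax optimal up to logarithms for every profile*. For $\psi(x)=x^a$, we have $p_n^2=n^{-2a/(1+a)}$.

Part (b) matches Theorem 2(c) up to a constant when $N\le T/W$. Kim et al. (2022) suggested that the leading term of the rate is insensitive to mixing. In the worst case this cannot be so, because $w^*$ is the inverse of one minus their mixing rate.

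### 4.2 Markovian Score Climbing and Joint Stochastic Approximation

The earlier methods keep one chain, started from $q_{\lambda_0}$, and draw $N$ proposals per iteration. JSA makes $N$ successive IMH transitions and averages the scores. MSC selects one point among the current state and the proposals, with probability proportional to its weight, and uses its score. MSC-RB makes the same transition but uses the weighted average of the scores. We project all three onto $\Lambda$.

**Theorem 5.** *For every profile $\psi$ and every $n$, there is a target in $\mathcal P(\psi)$ on which JSA, MSC and MSC-RB satisfy*

$$\mathbb E(\lambda_T-\lambda_{\rm opt})^2\ge C^{-1}\,\psi(1/n)\,\Big(1\wedge\sum_{t=\lceil T/2\rceil+1}^T\gamma_t\Big)^2$$

*for every $\lambda_0$, every factorization $n=NT$, and all deterministic stepsizes.*

*Proof.* See Appendix A.5.

**Discussion.** For $T\ge2$, the last factor is bounded below for the schedules $\gamma/t$ and $\gamma/\sqrt t$ and for that of Corollary 1. For $\psi(x)=x^a$ with $a<1$, the three methods then have worst-case error $\Omega(n^{-a})$, and $a<2a/(1+a)$. *Parallel chains thus improve the exponent of the expected error.* A rare point of large weight can capture a single chain for the rest of the run, but it captures only a fraction $1/N$ of pMCSA.

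## 5 Example: Correlated Gaussian Targets

Let $\pi$ be a nondegenerate Gaussian whose correlation matrix $\Sigma$ has largest eigenvalue $\varrho>1$. Fit a mean-field Gaussian in natural parameters with $\alpha=1$, on a compact convex $\Lambda$ that contains the optimum in its interior. Kim et al. (2022) use such targets in their simulations. Both the score and $w_{\rm opt}$ are unbounded.

Corollary 1 applies with $\ell(z)$ proportional to $1+\|z\|^2$. The optimum matches the marginal means and variances. Hence, under $\pi$, $\log w_{\rm opt}$ is distributed as a constant plus $\frac12\xi^\top(\Sigma-I)\xi$, with $\xi$ standard normal. For $a>0$, the moment $\pi(w_{\rm opt}^a)$ is therefore finite exactly when $a(\varrho-1)<1$.

With $N$ chosen as in Corollary 1(iii), the excess KL is $\widetilde O(1/n)$ if $\varrho<2$. If $\varrho\ge2$, it is $O(n^{-2/\varrho+\delta})$ for any prescribed $\delta>0$.

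## 6 Related Works

**Optimization with Markovian Gradients.** The closest work is Kim et al. (2022). Sarkar et al. (2026) obtain the optimal dependence on the mixing time for uniformly mixing chains that do not depend on the iterate. Karimi et al. (2019) allow such dependence, assuming uniform control of the Poisson equation. Godichon-Baggioni et al. (2026) allow it for multilevel estimators, with bounded gradients and geometrically regular kernels. Debavelaere et al. (2021) treat subgeometric kernels asymptotically. Speedups linear in the number of chains are known for exogenous, geometrically mixing chains (Khodadadian et al., 2022).

**Unbounded Importance Weights.** Deligiannidis et al. (2024) prove polynomial convergence of IMH with a fixed proposal. Block and Shetty (2026), also with a fixed proposal, characterize the cost of estimating a normalizing constant through the same balance that defines $p_n$. Theorem 4(a) is a version of their rare-region lower bound for adaptive queries. Theorem 4(b) is a version of the integration lower bound of Mathé and Novak (2007). The exponent $2a/(1+a)$ is familiar from heavy-tailed mean estimation (Devroye et al., 2016) and clipped SGD (Zhang et al., 2020). Our contribution is that adaptive pMCSA attains it while the single-chain methods do not.

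**Adaptive MCMC.** Decomposing Markovian noise through the Poisson equation is classical (Benveniste et al., 1990). Replacing that equation by a resolvent goes back to Kipnis and Varadhan (1986), and Atchadé and Fort (2010) used this device for adaptive MCMC. Our resolvent formula reflects the spectral structure of IMH found by Liu (1996) and Smith and Tierney (1996). To our knowledge, the stability estimate in Lemma 1(iii) and the occupation inequality of Lemma 2 are new.

## 7 Discussions

We have shown that pMCSA needs neither bounded weights nor bounded scores, and that a suitable number of chains makes it nearly optimal for every tail profile.

**Limitations.** We assume a Lipschitz score, which the one-step bound of Kim et al. (2022) does not need. Theorem 2 also uses a projection and an interior optimum. The logarithmic factors are not optimized, and the budget at which Corollary 1(ii) takes effect can be large. Optimality concerns the worst-case dependence on the budget and the weights, and we do not claim it for $\kappa$ or the dimension. The separation in Theorem 5 is in expectation and is driven by rare events.

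**Open Directions.** The best $N$ depends on the tail of the weights, and it would be useful to choose it from the observed holding times. Our analysis also does not cover ADAM or posteriors that move during training.

## A Proofs

### A.1 The Resolvent of an IMH Kernel

Let $p$ be a probability measure, let $u>0$ satisfy $p(u)\le1$, and let $\epsilon\in(0,1]$. Define $A(v)=p(u\wedge v)$ and

$$K(z,dy)=(u(z)\wedge u(y))\,p(dy)+\big(1-A(u(z))\big)\delta_z(dy),\qquad\sigma=1\wedge\frac\epsilon u+p\Big(1\wedge\frac\epsilon u\Big).\tag{5}$$

**Lemma 1.** *Let $f$ be vector valued, with $p(f)=0$ and $\|f\|\le M$. The bounded solution $h$ of $(1+\epsilon)h-Kh=f$ satisfies, pointwise:*

*(i) $\epsilon\|h\|\le CM\sigma$.*

*(ii) $\epsilon\,(K\|h\|^2-\|Kh\|^2)\le CM^2\sigma$.*

*(iii) Let $h_1$ correspond to another such triple $(u_1,\epsilon_1,f_1)$. If $u_1/u$ and $\epsilon_1/\epsilon$ lie in $[e^{-\delta},e^\delta]$ and $\|f_1-f\|\le\delta M$ for some $\delta\le1$, then $\epsilon\|h_1-h\|\le C\delta M\sigma$.*

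*Proof.* Put $\theta=1/(\epsilon+A)$ and $P(v)=p(u>v)$. Then $A'=P$ and $\theta'=-\theta^2P$ almost everywhere.

**Preliminary Bounds.** Let $Q=u\,p$. Since $Q(u\le v)\le A(v)$, and $A$ is continuous and nondecreasing, we have $Q(A(u)\le x)\le x$. By Fubini's theorem,

$$\int_{u\ge v}\theta(u)^2\,dQ\le\int_{A(v)}^\infty\frac{2\,Q(A(u)\le x)}{(\epsilon+x)^3}\,dx\le2\theta(v).\tag{6}$$

Let $v_0$ be a median of $u$ under $p$. Then $A(v)\ge(v\wedge v_0)/2$ and $1\wedge\epsilon/v_0\le2p(1\wedge\epsilon/u)$. Hence $\epsilon\theta(u)\le2(1\wedge\epsilon/u)+4p(1\wedge\epsilon/u)$. Since also $\theta\ge\frac12$,

$$\epsilon\theta(u)\le4\sigma,\qquad\epsilon\,p(\theta(u))\le6\sigma,\qquad\epsilon/8\le\sigma\le2.\tag{7}$$

On $\{u<v_0\}$ we have $u\theta(u)\le2$. On its complement, use (6) and $\theta(v_0)\le2p(\theta(u))$. This gives

$$Q(\theta(u)^2)\le6\,p(\theta(u)).\tag{8}$$

**Formula for $h$.** Let $\Phi(v)=p(f\mathbf 1_{u>v})$ and $J(v)=\int_0^v\theta^2\Phi$. We claim that $h=\theta(u)f+J(u)$. By Fubini's theorem,

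$$p(\theta(u)f\mathbf 1_{u>v})=\theta(v)\Phi(v)-\int_v^\infty\theta^2P\Phi,\qquad p(J(u)\mathbf 1_{u>v})=J(v)P(v)+\int_v^\infty\theta^2P\Phi.$$

So this candidate satisfies $p(h\mathbf 1_{u>v})=(J/\theta)'(v)$. Integrating over $v\in(0,u(z))$ gives

$$\int(u(z)\wedge u(y))\,h(y)\,p(dy)=(J/\theta)(u(z)).$$

Therefore $(1+\epsilon)h-Kh=(h-J(u))/\theta(u)=f$. The bounded solution is unique because $K/(1+\epsilon)$ is a contraction in the supremum norm.

**Proof of (i).** Define

$$h^\circ(z)=h(z)-J(\infty)=\theta(u(z))f(z)-\iint\mathbf 1\{u(z)<v<u(y)\}\,\theta(v)^2f(y)\,p(dy)\,dv.\tag{9}$$

Since $\int_x^\infty\theta^2P\le\theta(x)$, we have $\|h^\circ\|\le2M\theta(u)$. The kernel preserves $p$, so $p(h)=0$ and $h=h^\circ-p(h^\circ)$. Now apply (7).

**Proof of (ii).** The variance at $z$ is at most

$$\int(u(z)\wedge u(y))\,\|h^\circ(y)-h^\circ(z)\|^2\,p(dy)\le8M^2\big[Q(\theta(u)^2)+A(u(z))\,\theta(u(z))^2\big].$$

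Use $A\theta\le1$, (8) and (7).

**Proof of (iii).** If $v_1/v\in[e^{-\delta},e^\delta]$, then $\theta_1(v_1)/\theta(v)$ and $\theta(v_1)/\theta(v)$ lie in the same interval. In (9), replace every ingredient except the indicator by its counterpart from the second triple. This changes $h^\circ(z)$ by at most $C\delta M\theta(u(z))$.

The indicator changes only if $u(y)\ge e^{-2}u(z)$ and $v$ is within a factor $e^\delta$ of $u(z)$ or of $u(y)$. Replacing it therefore costs at most

$$C\delta M\int_{u(y)\ge e^{-2}u(z)}\big[u(z)\theta(u(z))^2+u(y)\theta(u(y))^2\big]\,p(dy)\le C\delta M\theta(u(z)).$$

For the first summand we used $v\,p(u\ge v)\le A(v)$, and for the second we used (6). Subtracting the means under $p$ and applying (7) finishes the proof. ∎

### A.2 Proof of Theorem 1

**The Truncated Process.** Let $\mathcal Z_L=\{\ell\le L\}$ and $p=\pi(\cdot\mid\mathcal Z_L)$. Modify pMCSA by redrawing initial states outside $\mathcal Z_L$ and rejecting proposals outside $\mathcal Z_L$. The two processes agree unless one of $N(T+1)$ draws leaves $\mathcal Z_L$, which has probability at most $\zeta$. In Appendices A.2–A.4 we work with the modified process.

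Its kernel $K_t$ at parameter $\lambda_t$ has the form (5) with $u_t=\pi(\mathcal Z_L)/w_{\lambda_t}$. On $\mathcal Z_L$ we have $\|\nabla_\lambda\log\tilde q_\lambda\|\le\|s\|\le L$, and $\|\lambda_t-\lambda_{t-1}\|\le\gamma_tL$. Since $\pi(\mathcal Z_L)\ge\frac34$, it follows that

$$e^{-\epsilon_t}\le u_t/u_{t-1}\le e^{\epsilon_t},\qquad1/u_t\le\tfrac43w_{\lambda_t},\qquad p(u_t\ge1/m)\ge\tfrac12.\tag{10}$$

Let $\hat\pi_t$ be the empirical measure of the $N$ states. Let $\sigma_t$ be the function in (5) for $(u_t,\epsilon_{t+1})$, and set $S_t=\hat\pi_t(\sigma_t)$. The deterministic bounds on $S_t$ follow from (7) and (10).

**Lemma 2 (Occupation inequality).** *Assume (2). For every $t\le T$ and every deterministic bounded $\phi\ge0$,*

$$\mathbb E\prod_{i=1}^N\Big(1+\frac{\phi(z_t^{(i)})}{1+m\,u_t(z_t^{(i)})}\Big)\le\exp\big(3NB\,p(\phi)\big).$$

*Consequently, if $0<\phi\le1$, $V=\hat\pi_t(\phi/(1+mu_t))$ and $v=3Bp(\phi)$, then for $x\ge0$,*

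$$\mathbb EV\le2v,\qquad\mathbb EV^2\le2v/N+4v^2,\qquad\mathbb P(V>2v+2x)\le e^{-Nx}.\tag{11}$$

*Proof.* Define deterministic numbers backwards by $r_t=m$ and $r_{j-1}=e^{-\epsilon_j}r_j+\frac12$. Since $m\epsilon_j\le\frac12$, induction gives $m\le r_j\le m+T/2$. Put

$$V_j^i=\frac{\phi(z_j^{(i)})}{1+r_ju_j(z_j^{(i)})},\qquad\widetilde V_j^i=\frac{\phi(z_j^{(i)})}{1+(r_{j-1}-\frac12)\,u_{j-1}(z_j^{(i)})}.$$

By (10), $V_j^i\le\widetilde V_j^i$. The variables $\widetilde V_j^i$ do not involve $\lambda_j$, so they are independent over $i$ given $\mathcal F_{j-1}$.

Accepted moves contribute at most $c_jp(\phi)$ to $\mathbb E[\widetilde V_j^i\mid\mathcal F_{j-1}]$, where $c_j=1/(r_{j-1}-\frac12)\le2$.

For rejections, write $u=u_{j-1}(z_{j-1}^{(i)})$. By (10), the acceptance probability satisfies $A(u)\ge\frac12(u\wedge\frac1m)$. Hence $A(u)(1+r_{j-1}u)\ge u/2$, which rearranges to

$$\frac{1-A(u)}{1+(r_{j-1}-\frac12)u}\le\frac1{1+r_{j-1}u}.$$

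Rejections therefore contribute at most $V_{j-1}^i$, and

$$\mathbb E\Big[\prod_i(1+V_j^i)\,\Big|\,\mathcal F_{j-1}\Big]\le e^{Nc_jp(\phi)}\prod_i(1+V_{j-1}^i).$$

The initial states are independent, with density at most $2u_0$ with respect to $p$. So the initial product has mean at most $e^{2Np(\phi)}$. Finally, $1+c_j/2=e^{\epsilon_j}r_{j-1}/r_j$, and $x\le3\log(1+x/2)$ on $[0,2]$. The sum telescopes:

$$2+\sum_jc_j\le2+3L^2\Gamma+3\log(r_0/m)\le3B.$$

This proves the first claim.

Apply it to $\phi/(Nv)$ and keep the terms of the product of degree at most two. This gives $\mathbb EV\le2v$ and $\mathbb E\sum_{i<k}V_t^iV_t^k\le2N^2v^2$. As $V_t^i\le1$, the second-moment bound follows. Since $1+y\ge2^y$ on $[0,1]$, the first claim also gives $\mathbb E\,2^{NV}\le e^{Nv}$. Markov's inequality yields the tail bound. ∎

**Proof of (4).** For a deterministic weight function $W$, let $V_t^W$ be the variable $V$ of Lemma 2 with $\phi=1\wedge\epsilon_{t+1}W$. Suppose that $w_{\lambda_t}\le9W$ on $\mathcal Z_L$. Distinguishing $mu_t\le1$ from $mu_t>1$ gives

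$$1\wedge\frac{\epsilon_{t+1}}{u_t}\le\frac{24\,\phi}{1+mu_t}+12\,\epsilon_{t+1}(W\wedge m).$$

Since $p(\phi)\le\frac43\Psi_W(\epsilon_{t+1})$, on this event

$$S_t\le C\big[V_t^W+\Psi_W(\epsilon_{t+1})+\epsilon_{t+1}\hat\pi_t(W\wedge m)\big].\tag{12}$$

For $W=\bar w$ the event is certain. Then (4) follows from (11), (12) and (1).

**The Decomposition.** Let $f_t=p(s(\lambda_t;\cdot))-s(\lambda_t;\cdot)$. Then $\|f_t\|\le2L$ and $\|f_t-f_{t-1}\|\le2L\epsilon_t$. Let $h_t$ be the solution in Lemma 1 for $(u_t,\epsilon_{t+1},f_t)$, and put

$$k_t=K_th_t=(1+\epsilon_{t+1})h_t-f_t.$$

We have $g_t=\hat\pi_t(f_{t-1})-p(s(\lambda_{t-1};\cdot))$ and $\nabla F(\lambda)=-\pi(s(\lambda;\cdot))$. The decomposition is therefore an identity with

$$\xi_t=\hat\pi_t(h_{t-1})-\hat\pi_{t-1}(k_{t-1}),\qquad H_t=\gamma_{t+1}\hat\pi_t(k_t),$$

$$b_t=\hat\pi_t\Big(\epsilon_th_{t-1}+\frac{\gamma_{t+1}}{\gamma_t}k_t-k_{t-1}\Big)+(\pi-p)\big(s(\lambda_{t-1};\cdot)\big).$$

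**Proof of (3).** The term $\xi_t$ averages $N$ conditionally independent centered vectors, so its bound follows from Lemma 1(ii).

Condition (2) gives $1\le\gamma_t/\gamma_{t+1}\le1+\epsilon_t$ and $0\le1-\gamma_{t+1}/\gamma_t\le\epsilon_{t+1}$. By (7), (10), and Lemma 1(i) and (iii) with $\delta=\epsilon_t$, each of

$$\epsilon_{t+1}\|h_t\|,\quad\epsilon_{t+1}\|k_t\|,\quad\|h_t-h_{t-1}\|,\quad\epsilon_t\|h_{t-1}\|,\quad\|k_t-k_{t-1}\|$$

is at most $CL\sigma_t$. This bounds $H_t$ and the first part of $b_t$. The second part has norm at most $\pi(\ell\mathbf 1_{\ell>L})+L\pi(\ell>L)\le2L\sqrt\zeta$, by the Cauchy–Schwarz inequality.

Only the proof of (4) used $m\epsilon_1\le\frac12$ rather than $\epsilon_1\le\frac12$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Write $\Delta_t=\|\lambda_t-\lambda_{\rm opt}\|$ and $U_t=S_{t-1}+S_t+\sqrt\zeta$. The gradient $\nabla F$ is bounded by $L$, is $L^2$-Lipschitz, and vanishes at $\lambda_{\rm opt}$. Hence $\kappa\ge1$, and every point of $\Lambda$ is within $L/\mu$ of $\lambda_{\rm opt}$. Returning from the truncated process to pMCSA therefore costs at most $\zeta L^2/\mu^2$.

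**One-Step Recursion.** Let $x_t=\lambda_t-\lambda_{\rm opt}-H_t$ and $X_t=\mathbb E\|x_t\|^2$. For $C_0$ large enough, (3) gives $\|H_t\|\le R$, so $\lambda_{\rm opt}+H_t\in\Lambda$. Projection does not increase the distance to this point. Thus

$$\|x_t\|\le\|x_{t-1}-\gamma_t(\nabla F(\lambda_{t-1})+\xi_t+b_t)\|.$$

By Assumption 2, (3) and $\epsilon_t\le8U_t$,

$$\langle x_{t-1},\nabla F(\lambda_{t-1})+b_t\rangle\ge\mu\Delta_{t-1}^2-C(LU_t\Delta_{t-1}+U_t^2),$$

$$\gamma_t\|\nabla F(\lambda_{t-1})\|^2\le\epsilon_tL\Delta_{t-1}\le8LU_t\Delta_{t-1},\qquad\gamma_t\|b_t\|^2\le CU_t^2.$$

Expand the square and use $\mathbb E\langle x_{t-1},\xi_t\rangle=0$. Then apply $CLU_t\Delta_{t-1}\le\frac\mu2\Delta_{t-1}^2+C\kappa U_t^2$ and $\Delta_{t-1}^2\ge\frac12\|x_{t-1}\|^2-\|H_{t-1}\|^2$. The result is

$$X_t\le\Big(1-\frac{\mu\gamma_t}2\Big)X_{t-1}-\frac{\mu\gamma_t}2\,\mathbb E\Delta_{t-1}^2+C\gamma_t\Big[\frac{\mathbb ES_{t-1}}N+\kappa\,\mathbb EU_t^2\Big].\tag{13}$$

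At the two ends,

$$X_0\le CL^2/\mu^2,\qquad\mathbb E\Delta_T^2\le2X_T+C\,\mathbb ES_T^2/L^2.\tag{14}$$

**Solving the Recursion.** Suppose that real numbers $Z_t$ satisfy $Z_t\le(1-\mu\gamma_t/2)Z_{t-1}+\mu\gamma_ty_t$, where $y_t\ge0$ and $y_t/\gamma_t^2$ is nondecreasing. Since $\gamma_t/\gamma_{t-1}\ge1-\mu\gamma_t/8$, we have $(1-\mu\gamma_t/2)y_{t-1}\le(1-\mu\gamma_t/4)y_t$. Induction gives

$$Z_T\le e^{-\mu\Gamma/2}|Z_0|+4y_T.\tag{15}$$

**Proof of (a).** By (4) and (13), we may take $Z_t=X_t$ and $y_t=C(\kappa/\mu)(\mathcal E_{\bar w}(\epsilon_t)+\zeta)$. This choice is allowed because $\mathcal E_W(\epsilon)/\epsilon^2$ is nonincreasing. Conclude with (14) and (15).

**Proof of (c).** Here $\zeta=0$, $\epsilon_1\le\frac12$ and $S_t\le3w^*\epsilon_{t+1}$. Take $y_t=(C/\mu)[w^*\epsilon_t/N+\kappa(w^*\epsilon_t)^2]$. Conclude with (14) and (15), using $\epsilon_T\le8\kappa/T$ and

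$$e^{-\mu\Gamma/2}\le\Big(\frac{1+16\kappa}{T+1+16\kappa}\Big)^4\le\frac{C\kappa^2}{T^2}.$$

**Proof of (b).** The constants $C$ below do not depend on $c\le1$. Put

$$\eta_t=\mathcal E_{w_{\rm opt}}(\epsilon_t)+\zeta+e^{-cN/\kappa},\qquad f=w_{\rm opt}\wedge m-p(w_{\rm opt}\wedge m).$$

*Step 1: Localization.* Let $j\in\{t-1,t\}$. By (1), (11) and (12) with $W=\bar w$, we have $S_j\le Cc/\kappa$ outside an event of probability at most $e^{-cN/\kappa}$. Markov's inequality then gives, for $k=1,2$,

$$\mathbb E\big[S_j^k\,\mathbf 1\{\Delta_{t-1}>1/L\}\big]\le(Cc/\kappa)^kL^2\,\mathbb E\Delta_{t-1}^2+4e^{-cN/\kappa}.$$

If instead $\Delta_{t-1}\le1/L$, then $\Delta_j\le2/L$. So $w_{\lambda_j}\le e^2w_{\rm opt}$ on $\mathcal Z_L$, and (12) holds with $W=w_{\rm opt}$. Combine the two cases, using (11) and $\epsilon_t\,p(w_{\rm opt}\wedge m)\le\frac43\Psi_{w_{\rm opt}}(\epsilon_t)$. For an absolute constant $C_1$,

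$$\mathbb EU_t^2\le C\eta_t+\frac{Cc\mu}\kappa\,\mathbb E\Delta_{t-1}^2,\qquad\frac{\mathbb ES_{t-1}}N\le C\eta_t+Cc\mu\,\mathbb E\Delta_{t-1}^2+\frac{C_1\epsilon_t}N\,\mathbb E\hat\pi_{t-1}(f).\tag{16}$$

Splitting on $\{\Delta_T>1/L\}$ in the same way gives

$$\mathbb ES_T^2\le C\eta_T+CcL^2\,\mathbb E\Delta_T^2.\tag{17}$$

*Step 2: The last term of (16) telescopes.* Let $\tilde h_t$ be the solution in Lemma 1 for $(u_t,\epsilon_{t+1},f)$, with $M=m$. Both $\epsilon_{t+1}|\tilde h_t|$ and $|\tilde h_t-\tilde h_{t-1}|$ are at most $Cm\sigma_t$, and

$$\mathbb E\hat\pi_{t-1}(f)=(1+\epsilon_t)\,\mathbb E\hat\pi_{t-1}(\tilde h_{t-1})-\mathbb E\hat\pi_t(\tilde h_{t-1}).$$

Set $Y_t=\gamma_{t+1}\epsilon_{t+1}\mathbb E\hat\pi_t(\tilde h_t)$. Since $0\le\gamma_t\epsilon_t-\gamma_{t+1}\epsilon_{t+1}\le2\gamma_t\epsilon_t\epsilon_{t+1}$,

$$\gamma_t\epsilon_t\,\mathbb E\hat\pi_{t-1}(f)\le Y_{t-1}-Y_t+C\gamma_tm\epsilon_t\,\mathbb EU_t,\qquad|Y_t|\le Cm\epsilon_{t+1}\mathbb ES_t/L^2.\tag{18}$$

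*Step 3: Conclusion.* Insert (16) and (18) into (13). Let $C_2/N$ be the resulting coefficient of $Y_{t-1}-Y_t$, and set $Z_t=X_t+C_2Y_t/N$. Both $m\epsilon_t\mathbb EU_t$ and $\mu|Y_{t-1}|$ are at most $C(\eta_t+\mathbb EU_t^2)$. Hence

$$Z_t\le(1-\mu\gamma_t/2)Z_{t-1}-(\tfrac12-Cc)\,\mu\gamma_t\,\mathbb E\Delta_{t-1}^2+C\kappa\gamma_t\eta_t.$$

For $c$ small, the middle term can be dropped. Then (15) applies with $y_t=C\kappa\eta_t/\mu$ and $|Z_0|\le CL^2/\mu^2$. Finally, (14), (17) and (18) give

$$\mathbb E\Delta_T^2\le2Z_T+C\eta_T/L^2+Cc\,\mathbb E\Delta_T^2,$$

and the last term is absorbed into the left side. ∎

**Proof of Corollary 1.** The tail bound lets us choose $L=O((\log n)^{1/\beta})$ with $L\ge C_0/R$, $L^2\ge\pi(\ell^2)$ and $\zeta\le n^{-2}$. Then

$$\epsilon_t=\epsilon:=\frac{4\kappa\log n}T,\qquad B\le C\kappa\log n,\qquad e^{-\mu\Gamma/2}=n^{-2},\qquad\Psi_W(\epsilon)\le4\kappa\log n\;\Psi_W(1/T).$$

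Smoothness gives $\mathrm{Err}\le\frac{L^2}2\mathbb E\Delta_T^2$. By (1), $n^{-2}\le4\Psi_W(1/T)^2$ for $W\in\{\bar w,w_{\rm opt}\}$.

If $m\epsilon\le\frac12$, part (i) follows from Theorem 2(a). Otherwise (1) gives $\Psi_{\bar w}(\epsilon)\ge\frac1{16}$, and (i) follows from $\Delta_T\le L/\mu$.

For $C'$ large, the hypotheses of (ii) imply $B\Psi_{\bar w}(\epsilon)\le c/\kappa$, $m\epsilon\le\frac12$ and $e^{-cN/\kappa}\le n^{-2}$. Theorem 2(b) then gives (ii).

For (iii), $\Lambda$ lies within distance $D=\pi(\ell)/\mu$ of $\lambda_{\rm opt}$, so $\bar w\le w_{\rm opt}e^{D\ell}$. Therefore

$$\Psi_{\bar w}(1/T)\le T^{-a/2}\pi(w_{\rm opt}^a)+\pi\big(\ell>\log T/(2D)\big).$$

Since $T\asymp n^{1/(1+a)}$, this decays faster than every inverse power of $\log n$. So (ii) applies for large $n$, with $\Psi_{w_{\rm opt}}(1/T)\le T^{-a}\pi(w_{\rm opt}^a)$. ∎

### A.4 Proof of Theorem 3

Let $x_t=\lambda_t-H_t$ and $G_t=\|\nabla F(\lambda_{t-1})\|$, and keep $U_t$ from Appendix A.3. Then

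$$x_t=x_{t-1}-\gamma(\nabla F(\lambda_{t-1})+\xi_t+b_t).$$

By (3), $\|\nabla F(x_{t-1})-\nabla F(\lambda_{t-1})\|\le CLU_t$. Hence

$$\langle\nabla F(x_{t-1}),\nabla F(\lambda_{t-1})+b_t\rangle\ge G_t^2-CLU_tG_t-CL^2U_t^2.$$

Also $\gamma L^2G_t^2\le8LU_tG_t$. The descent inequality for the $L^2$-smooth function $F$ and Young's inequality give

$$\mathbb EF(x_t)\le\mathbb EF(x_{t-1})-\frac\gamma2\,\mathbb EG_t^2+C\gamma L^2\big[\mathbb ES_{t-1}/N+\mathbb EU_t^2\big].$$

Sum over $t$, using $F\ge0$, $F(x_0)\le F(\lambda_0)+C$ and (4). Removing the truncation costs at most $L^2\zeta$.

For the second claim, use $S_t\le3w^*\epsilon$ in place of (4). The bracket becomes $F_0/(\epsilon T)+w^*\epsilon/N+(w^*\epsilon)^2$. If $F_0w^*\le T$, choose

$$\epsilon=\min\Big\{\tfrac12,\ \big(NF_0/(w^*T)\big)^{1/2},\ \big(F_0/(w^{*2}T)\big)^{1/3}\Big\}.$$

Otherwise the claim follows from $\|\nabla F\|\le L$. ∎

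### A.5 Proofs of Theorems 4 and 5

We use $\bar w\le9\pi$. We also use $\psi(\epsilon)\ge\psi(x)(1\wedge\epsilon/x)$ for $\epsilon,x\in(0,1]$, and in particular $\psi(\epsilon)\ge\epsilon$.

**Proof of Theorem 4(a).** Split $(0,1]$ into $2n$ equal cells $I_j$, and put $\delta=p_n/4$. Define

$$\pi_0=\tfrac12,\qquad\pi_j=\tfrac{1-\delta}2+2n\delta\,\mathbf 1_{I_j}\quad(1\le j\le2n).$$

The optimum is $0$ for $\pi_0$ and $\lambda'=\operatorname{artanh}\delta\ge\delta$ for the others. For $j\ge1$, we have $\bar w\le\frac92(1+x_n^{-1}\mathbf 1_{I_j})$. Since $p_n\ge1/n$, we also have $\pi_j(I_j)\le p_n/2$. Thus

$$\Psi_{\bar w}(\epsilon)\le\tfrac92\epsilon+\tfrac94p_n(1\wedge\epsilon/x_n)\le9\psi(\epsilon).$$

So these targets lie in $\mathcal P(\psi)$, and so does $\pi_0$.

Let the oracle return $\pi_0$ or $\pi_j/(1-\delta)$, which agree outside $I_j$. Fix the random seed and run the algorithm on $\pi_0$. At least $n$ cells are never queried, and for each such $j$ the output on $\pi_j$ is the same. The worst-case risk $\mathcal R$ therefore satisfies both $\mathcal R\ge\mathbb E_0\hat\lambda^2$ and $\mathcal R\ge\frac12\mathbb E_0(\hat\lambda-\lambda')^2$. Hence $3\mathcal R\ge\lambda'^2/2\ge p_n^2/32$. ∎

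**Proof of Theorem 4(b).** We may assume that $\hat\lambda\in\Lambda$. Put $M=W/9\ge1$ and $\delta^2=\frac14\wedge\frac M{32n}$. Split each half of $[-1,1]$ into $k$ equal cells. Under the hypothesis $\varsigma\in\{\pm1\}$, mark the cells independently, with probability $(1+\varsigma\delta)/(2M)$ on the right and $(1-\varsigma\delta)/(2M)$ on the left.

The unnormalized target is $1+M$ on marked cells and $1$ elsewhere. Every realization has $\pi\le M$, so $w^*\le W$. As $k\to\infty$, $\pi(\mathrm{sgn})\to\varsigma\delta/3$ in probability. The target is thus in our class with probability tending to one, and $\lambda_{\rm opt}\to\varsigma\lambda'$ in probability, where $\lambda'=\operatorname{artanh}(\delta/3)$.

Each query reveals at most one new mark. The KL divergence between the two laws of a mark is at most their $\chi^2$ divergence, which is at most $16\delta^2/M$. By the chain rule and Pinsker's inequality, the two laws of $\hat\lambda$ are within $\frac12$ in total variation. Consequently,

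$$\sum_{\varsigma}\mathbb E_\varsigma(\hat\lambda-\varsigma\lambda')^2\ge\lambda'^2\ge\delta^2/9.$$

The losses are bounded, so letting $k\to\infty$ gives a worst-case risk of at least $\delta^2/18$. ∎

**Proof of Theorem 5.**

*The target.* Let $\omega=\psi(1/n)/(180^2n)$, $I_+=(0,\omega]$ and $I_-=[-\omega,0)$. Let the unnormalized target be $180n$ on $I=I_+\cup I_-$ and $1$ elsewhere. Then $\lambda_{\rm opt}=0$ and $\pi(I)\le\psi(1/n)/180$. Hence

$$\Psi_{\bar w}(\epsilon)\le\tfrac92\epsilon+\tfrac92\psi(1/n)(1\wedge n\epsilon)\le9\psi(\epsilon).$$

For every $\lambda$, the weight of a point outside $I$ is at most $1/(20n)$ times the weight of a point in $I$.

*The capture events.* Number the proposals $1,\dots,n$, and fix a proposal $k$ drawn in an iteration $t\le\lceil T/2\rceil$. Define a sign $\varsigma$ from the history before this draw, breaking ties arbitrarily. For MSC and MSC-RB, it is the sign of $\lambda_{t-1}$. For JSA, it is the sign of

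$$\lambda_{t-1}+\gamma_t\Big(\frac1N\sum\mathrm{sgn}\,z-\tanh\lambda_{t-1}\Big),$$

where the sum runs over the states already produced in iteration $t$.

Let $E_k$ be the event that:

- proposal $k$ falls in $I_\varsigma$;
- the initial state and all other proposals avoid $I$;
- the chain moves to proposal $k$ and stays there until the end.

Conditioning successively gives, for each of the three methods,

$$\mathbb P(E_k)\ge\frac\omega9\,(1-2\omega)^n\cdot\frac{19}{20}\ge\frac\omega{10}.$$

The factor $\frac{19}{20}$ is a lower bound for $(1-\frac1{20n})^n$ in the case of JSA, and for $(1-\frac N{20n})^T$ in the other two cases. The events $E_k$ are disjoint and there are at least $n/2$ of them. Their union thus has probability at least $\psi(1/n)/(20\cdot180^2)$.

*The error on $E_k$.* In every iteration after $t$, the method's estimate of $\varsigma\,\pi(\mathrm{sgn})$ is at least $0.9$. For MSC and MSC-RB, this also holds in iteration $t$. Since $0.9-\tanh1>\frac18$, each such iteration $j$ increases $\varsigma\lambda$ by at least $\gamma_j/8$ before projection. The choice of $\varsigma$ ensures $\varsigma\lambda_t\ge0$ for all three methods. Therefore, on $E_k$,

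$$|\lambda_T|\ge1\wedge\frac18\sum_{j=\lceil T/2\rceil+1}^T\gamma_j .$$

Squaring and multiplying by the probability of the union proves the theorem. ∎
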